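# Round-Robin Fair Clustering Revisited - A Counterexample and Short Proofs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gupta, Ghalme, Krishnan and Jain state that their algorithm FRAC$_{OE}$ turns an $\alpha$-approximate $k$-clustering into a $2^{k-1}(\alpha+2)$-approximate $\boldsymbol\tau$-ratio fair clustering. We show that this theorem holds exactly when $k\le2$. For $k=2$ we give a short proof with the better factor $2\alpha+3$. For every $k\ge3$ the approximation ratio is unbounded, even on a line. For all $k$, we show that the round-robin step is within a factor $2^k-1$ of the best fair assignment to its given centers. Running it on fewer than $4^k$ multisets of centers therefore gives a $(2^k-1)(\alpha+2)$-approximation.

## KEYWORDS

Clustering; Group Fairness; Round Robin; Approximation Algorithms

## 1 INTRODUCTION

When clusters decide which services people receive, one may want every cluster to contain a share of every protected group. Chierichetti et al. [3] and Bera et al. [1] constrain the proportions within each cluster. The $\boldsymbol\tau$-ratio notion of Gupta et al. [6, 7] instead gives each cluster a quota from each group. Their algorithm FRAC$_{OE}$ starts from a vanilla (unconstrained) clustering and lets the centers fill their quotas in turns. Theorem 1 of [6] claims the factor $2^{k-1}(\alpha+2)$ for all $k$ and $\boldsymbol\tau$.

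**That statement is false, so it cannot be proved at full strength.** Take 3-median on the single group
$$X=\{0,1,2,3,100,110\},\qquad \tau=1/3.$$
An optimal vanilla solution ($\alpha=1$) has centers at $100$, at $110$, and in $[1,2]$. Whatever the order of turns, the two right-hand centers pick their own points in round one and points of $\{0,1,2,3\}$ in round two. The resulting clusters cost at least $97+107=204$, wherever their centers are then placed. The fair clustering $\{0,1\},\{2,3\},\{100,110\}$ costs $12$, so the theorem promises at most $4\cdot3\cdot12=144$.

The gap lies in the reduction to fair assignment in the full version [7, Section 3]. Following [1], it sends each optimal cluster to the nearest vanilla center. Some vanilla center may then receive no points. An empty cluster satisfies the constraints of [1], but violates a positive quota.

This paper proves the claimed guarantee for $k\le2$ and rules out any finite factor for $k\ge3$ (Theorem 1). It then proves an assignment bound and a corrected clustering guarantee for all $k$ (Theorem 2 and Corollary 1). The analysis in [7, Section 5] classifies rounds by their errors, pairs up bad rounds, incurs an additive term, and treats general $\boldsymbol\tau$ separately. Our upper bounds use one cycle decomposition, cover all $\boldsymbol\tau$ and all $L_p$ objectives together, and have no additive term.

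Several ingredients are borrowed, although we prove everything we use. Cycles of wrongly assigned points already appear in [7]. The doubling recurrence behind $2^k-1$ is that of greedy online matching, due to Kalyanasundaram and Pruhs [9]; see also Caragiannis et al. [2]. Harada et al. [8] split capacitated online assignments into unit-capacity ones in a similar way. The $\alpha+2$ estimate is from Bera et al. [1]. Trying vanilla centers with repetition is due to Ding and Xu [5], and Ding [4] notes that repetition is needed for balanced $k$-center.

## 2 THE MODEL

Let $X$ be a set of $n$ points in a metric space with distance $d$. Centers come from a set $F\supseteq X$, such as $X$ itself or the ambient Euclidean space. We assume that all minima below are attained. Fix $p\in[1,\infty]$. The cost of centers $C=(c_1,\dots,c_k)\in F^k$ with an assignment $\phi:X\to[k]$ is
$$L_p(C,\phi)=\big\|\big(d(x,c_{\phi(x)})\big)_{x\in X}\big\|_p .$$

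The points are partitioned into groups $X_1,\dots,X_m$ of sizes $n_1,\dots,n_m$. Group $a$ has quota $q_a=\tau_an_a$, where $0\le\tau_a\le1/k$. As in [7], quotas are integers. An assignment is *fair* if each of the $k$ clusters gets at least $q_a$ points of each $X_a$. Let $\mathrm{OPT}(C)$ be the least cost of a fair assignment to $C$, and let $\mathrm{OPT}=\min_C\mathrm{OPT}(C)$.

A *vanilla solution* $(C,\phi)$ assigns each point to a nearest center. Its cost $V$ is at most $\alpha\ge 1$ times the unconstrained optimum, so $V\le\alpha\,\mathrm{OPT}$.

## 3 THE ALGORITHM: FRAC$_{OE}$

FRAC$_{OE}$ [6] computes a vanilla solution and returns it if it is fair. Otherwise it applies the following procedure.

> **FairAssignment**$(C,\phi)$, where $\phi$ is a nearest-center assignment to $C$
>
> 1. Fix an order of the centers.
> 2. For each group $a$, play $q_a$ rounds. In each round, every center in turn picks its nearest unpicked point of $X_a$.
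> 3. Let $\hat\phi$ send each picked point to its picker, and every other point $x$ to $\phi(x)$.
> 4. Give each cluster of $\hat\phi$ a center in $F$ that minimizes its cost.

The output is fair by construction. Write $\mathrm{ALG}$ for the cost of the returned clustering. The order in Step 1 is random in [6]. Our results hold for every order and every way of breaking ties.

**Theorem 1.** *Let $p\in[1,\infty]$ and $\alpha\ge1$.*

*(i) For every $\boldsymbol\tau$, FRAC$_{OE}$ is an $\alpha$-approximation if $k=1$ and a $(2\alpha+3)$-approximation if $k=2$. Both factors are below $2^{k-1}(\alpha+2)$.*

*(ii) Let $k\ge3$, let $\boldsymbol\tau\ne\mathbf 0$ be rational, and let $K\ge1$. There is an instance of distinct points on the real line on which $\mathrm{ALG}>K\cdot\mathrm{OPT}$ for every $\alpha$-approximate vanilla solution. If $p<\infty$, one can also ensure $\mathrm{ALG}>K(\mathrm{OPT}+\operatorname{diam}X)$.*

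Relative to the centers it is given, the procedure has a guarantee for every $k$.

**Theorem 2.** *For all $k$, $\boldsymbol\tau$, $p$ and $C\in F^k$, FairAssignment satisfies $L_p(C,\hat\phi)\le(2^k-1)\,\mathrm{OPT}(C)$.*

**Corollary 1.** *Run FairAssignment on each of the $\binom{2k-1}{k}<4^k$ multisets of $k$ vanilla centers. Treat copies as separate centers, and send unpicked points to a nearest member of the multiset. For all $k$, $\boldsymbol\tau$ and $p$, the cheapest output is a $(2^k-1)(\alpha+2)$-approximate fair clustering.*

## 4 THEORETICAL RESULTS

### 4.1 Splitting a Run into Blocks

Fix a run of FairAssignment and a fair assignment $\psi$. For the analysis, prolong Step 2: each center $j$ continues to pick nearest unpicked points of $X_a$ until it holds $|\psi^{-1}(j)\cap X_a|$ of them. These targets are at least $q_a$ and sum to $n_a$, so every point $x$ gets a picker $\pi(x)\in[k]$. Moreover,
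$$\hat\phi(x)\in\{\pi(x),\phi(x)\}.\tag{1}$$

**Lemma 1.** *Each group can be partitioned into cyclically ordered blocks such that $\pi$ and $\psi$ are injective on each block, and $\psi(y)=\pi(x)$ whenever $y$ is the successor of $x$. In particular, a block has at most $k$ points.*

*Proof.* On the vertex set $[k]$, draw an arc from $\psi(x)$ to $\pi(x)$ for each $x$ in the group. Every vertex has equal in-degree and out-degree. Hence the arcs split into simple directed cycles, with loops allowed. These cycles are the blocks. ∎

### 4.2 Guarantee for Two Clusters

*Proof of Theorem 1(i).* If the vanilla solution is fair, as it always is for $k=1$, then $\mathrm{ALG}=V\le\alpha\,\mathrm{OPT}$. So let $k=2$ and suppose FairAssignment is run. It suffices to show
$$\mathrm{ALG}\le\mathrm{OPT}+2(V+\mathrm{OPT}).\tag{2}$$

Take an optimal fair solution with centers $o_1,o_2$ and assignment $\psi$. Put
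$$v(x)=d(x,c_{\phi(x)}),\quad e(x)=d(x,o_{\psi(x)}),\quad \Delta=d(o_1,o_2),\quad \delta=\max_i\min_j d(o_i,c_j).$$
Let $O$ be an optimal cluster whose center attains this maximum. The triangle inequality gives
$$v(z)+e(z)\ge\delta\qquad\text{for all }z\in O.\tag{3}$$
Step 4 could serve both clusters from the other optimal center, so $\mathrm{ALG}\le\mathrm{OPT}+\Delta|O|^{1/p}$. If $\Delta\le2\delta$, this and (3) give (2).

Now let $\Delta>2\delta$. Then $o_1$ and $o_2$ have different nearest vanilla centers, and we index the optimal clusters so that $d(o_i,c_i)\le\delta$. Call $x$ *misplaced* if $\hat\phi(x)\ne\psi(x)$, and let $M$ count the misplaced points. Step 4 could also serve cluster $i$ from $o_i$. If $M=0$ this gives $\mathrm{ALG}\le\mathrm{OPT}$. Otherwise the better of the two options gives
$$\mathrm{ALG}\le\mathrm{OPT}+\Delta N^{1/p},\qquad N=\min(M,|O|).\tag{4}$$

Give each block $B$ of Lemma 1 the weight $h(B)=\max_Bv+\max_Be$. The blocks are disjoint, so $\|h\|_p\le V+\mathrm{OPT}$. A block containing a misplaced point has weight at least $\Delta-\delta$:

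- If some $z\in B$ has $\phi(z)\ne\psi(z)$, the path $o_{\psi(z)},z,c_{\phi(z)},o_{\phi(z)}$ gives $\Delta\le e(z)+v(z)+\delta$.
- Otherwise, (1) shows that $\pi\ne\psi$ at the misplaced point, so $B=\{x,y\}$ has two points. Say $x$ was picked first, by center $i$. Then $i=\psi(y)=\phi(y)$, so $d(c_i,x)\le d(c_i,y)=v(y)$. Since $\psi(x)\ne i$, the path $o_i,c_i,x,o_{\psi(x)}$ gives $\Delta\le\delta+v(y)+e(x)$.

Thus at least $N/2$ blocks have weight at least $\Delta-\delta>\delta$. Also, each block contains at most one point of $O$, so by (3) at least $N$ blocks have weight at least $\delta$. The $N$ largest weights therefore average at least $\Delta/2$. Hence $\|h\|_p\ge N^{1/p}\Delta/2$, and (4) gives (2). ∎

### 4.3 No Guarantee for Three or More Clusters

*Proof of Theorem 1(ii).* Choose positive group sizes for which every $q_a$ is even. Then $Q=\sum_aq_a$ is positive and can be made arbitrarily large. Fix $0<\varepsilon<1/(12K)$. Place group $a$ on $k$ sites as follows.

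| Site | Number of points |
|---|---|
| $-1$ | $n_a-(k-2)q_a\ \ge 2q_a$ |
| $0$ and $\varepsilon$ | $q_a/2$ each |
| $10j$, for $1\le j\le k-3$ | $q_a$ each |

Make the points distinct by moving each by at most $\eta>0$, where $(2\alpha n+1)\eta\le\varepsilon/10$.

**The vanilla solution:** Using one data point per site as a center costs at most $2\eta n$. So in any $\alpha$-approximate solution, every point is within $2\alpha\eta n$ of a center, and every site has a center within $\varepsilon/10$. This accounts for all $k$ centers. Each center-to-point distance is then within $\varepsilon/5$ of the distance between the two sites. The cluster at $0$ has only half of each quota, so FairAssignment is run.

**The output:** In the first $q_a/2$ rounds for group $a$, every center picks from its own site. This exhausts the group at $0$ and $\varepsilon$, and leaves at least $3q_a/2$ of its points at $-1$. In the other $q_a/2$ rounds, the centers at $-1$, $0$ and $\varepsilon$ all pick from $-1$, while the others stay at their own sites.

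The clusters of the centers at $0$ and $\varepsilon$ thus contain $Q$ disjoint pairs, each consisting of two points of one cluster at distance at least $1-2\eta\ge2/3$. Wherever the final centers lie, one point of each pair pays at least $1/3$. Hence
$$\mathrm{ALG}\ge Q^{1/p}/3.$$

**The optimum:** Merge the sites $0$ and $\varepsilon$ into one cluster, split the site $-1$ into two clusters meeting the quotas, and keep the other sites as clusters. This clustering is fair. Centering each cluster at one of its own points gives
$$\mathrm{OPT}\le\varepsilon Q^{1/p}+2\eta n\le2\varepsilon Q^{1/p}.$$
So $K\cdot\mathrm{OPT}<Q^{1/p}/6<\mathrm{ALG}$. Finally, $\operatorname{diam}X\le10k$. For $p<\infty$, choosing $Q$ with $Q^{1/p}/6>10kK$ proves the second claim. ∎

### 4.4 Corrected Guarantee for Any Number of Clusters

*Proof of Theorem 2.* Let $\psi$ be an optimal fair assignment to $C$. Since $\phi$ chooses nearest centers, (1) gives $L_p(C,\hat\phi)\le L_p(C,\pi)$. It therefore suffices to compare $\pi$ with $\psi$ on each block.

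List a block as $x_1,\dots,x_\ell$ in the order its points were picked. Let $u_i=c_{\pi(x_i)}$, and let $y_i$ be the cyclic successor of $x_i$. On this block, $\pi$ pays the distances $g_i=d(u_i,x_i)$ and $\psi$ pays the distances $w_i=d(u_i,y_i)$. Put $S_i=\sum_{j\le i}(g_j+w_j)$, with $S_0=0$.

Walk from $u_i$ to $y_i$. As long as the current point is some $x_j$ with $j<i$, continue through $u_j$ to $y_j$. The walk follows the cyclic order, so it uses each $j$ at most once and stops at $x_i$ at the latest. Its endpoint was still available when $u_i$ chose $x_i$. Therefore
$$g_i\le w_i+S_{i-1},\qquad\text{and so}\qquad S_i\le2S_{i-1}+2w_i.$$
Unrolling the recurrence gives $g_i\le\sum_{t=0}^{i-1}2^tw_{i-t}$. Shifting the vector $w$ and padding it with zeros does not increase its norm. Thus
$$\|g\|_p\le\sum_{t=0}^{\ell-1}2^t\|w\|_p\le(2^k-1)\|w\|_p.\qquad∎$$

*Proof of Corollary 1.* Take an optimal fair solution with centers $o_1,\dots,o_k$ and assignment $\psi$. Let $c'_j$ be a vanilla center nearest to $o_j$. If $\psi(x)=j$, then, as in [1],
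$$d(x,c'_j)\le d(x,o_j)+d(o_j,c_{\phi(x)})\le2d(x,o_j)+d(x,c_{\phi(x)}).$$
Copies count as separate centers, so $\psi$ is a fair assignment to $C'=(c'_1,\dots,c'_k)$. Hence $\mathrm{OPT}(C')\le2\,\mathrm{OPT}+V\le(\alpha+2)\,\mathrm{OPT}$. The multiset $C'$ is among those tried. Apply Theorem 2 to it, noting that Step 4 cannot increase the cost. ∎

We finish by showing that no smaller factor in Theorem 2 works for all $p$.

**Proposition 1.** *Let $k\ge2$ and $0<\varepsilon<1$, and let $q$ be a positive multiple of $2^{k-1}$. There are $k$ centers and one group of $kq$ points (repetitions allowed) in an interval of length $2^k$ such that, for $\tau=1/k$ and every order of turns,*
$$L_p(C,\hat\phi)\ge(2^k-1)\,(2^{1-k}q)^{1/p}\qquad\text{and}\qquad \mathrm{OPT}(C)\le(1+\varepsilon)(kq)^{1/p}.$$

*Proof.* Let $c_j=2^j-2$. Put $q$ points at $s_1=-1$, and $q$ points at $s_j=c_j-1-\varepsilon$ for each $2\le j\le k$. Sending $s_j$ to $c_j$ proves the second bound.

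By induction, the run goes through phases $j=2,\dots,k$. At the start of phase $j$, the sites $s_2,\dots,s_{j-1}$ are empty, and each of $s_j,\dots,s_k$ holds $2^{2-j}q$ points. For the next $2^{1-j}q$ rounds, both $c_{j-1}$ and $c_j$ pick from $s_j$. Meanwhile, centers of larger index pick from their own sites, and those of smaller index pick from $s_1$. The site $s_1$ does not run out, because $c_i$ takes fewer than $2^{-i}q$ points from it during these phases.

After phase $k$, only $s_1$ is occupied and $2^{1-k}q$ rounds remain. In each of them, $c_k$ pays $2^k-1$. ∎

The ratio of these two bounds is independent of $q$, and tends to $2^k-1$ as $p\to\infty$ and $\varepsilon\to0$.

## 5 DISCUSSION

The guarantee stated for FRAC$_{OE}$ is true for at most two clusters. With three or more, the vanilla centers can be in the wrong places for the quotas, and recomputing them afterwards does not undo the damage. Allowing centers to repeat restores a guarantee. This correction is weaker than the original claim in two ways: its factor is almost twice as large, and it needs exponentially many round-robin runs in $k$. We leave open whether a suitable multiset can be found in polynomial time. We also leave open whether, for $p=1$ or $p=2$, a random order of turns lowers the expected assignment factor to $2^{k-1}$.
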